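# The Price of Knowing the Optimal Fidelity in Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-fidelity bandit lets a learner replace expensive samples of an arm with cheaper, biased ones. Poiani et al. (2024) showed that the optimal expected cost of finding the best arm with risk $\delta\to0$ is $C^*(\mu)\log(1/\delta)$. An algorithm with this cost never has to be sure that it chose the right fidelities. We compute what being sure costs, for Gaussian rewards and $M$ fidelities.

First, we settle their conjecture that, with two arms, the optimal fidelities are harder to identify than the best arm. They are at least as hard whenever one of them lies below the top fidelity, and can be much easier otherwise. We bound the ratio of the two costs on both sides with sharp constants.

Second, we show that their cost guarantee cannot be made to hold with probability $1-\delta$. With two arms, such a guarantee costs a factor of exactly $(1+\sqrt{2M-1})^2$ in the worst case. With any number of arms the factor is $(2+o(1))M$. The upper bounds come from a new algorithm.

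## 1 Introduction

In fixed-confidence best-arm identification [5, 8], a learner samples $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. In the multi-fidelity version [14, 17], each arm can be sampled at $M$ fidelities. Lower fidelities are cheaper, and their bias is bounded by known amounts.

Poiani, Degenne, Kaufmann, Metelli and Restelli [13] determined the optimal expected cost $C^*(\mu)\log(1/\delta)$ and attained it with their algorithm MF-GRAD. They also proved that, on almost every two-armed instance, the optimal allocation uses one fidelity per arm. They asked whether this sparsity can be exploited, and conjectured that estimating the optimal fidelities may be harder than finding the best arm, even with two arms.

A guarantee in expectation avoids this difficulty. A pilot of negligible cost finds the right fidelities with probability tending to one, which is enough to control the mean. The difficulty returns when we want confidence $1-\delta$. This happens if the learner must report the optimal fidelities. It also happens if the cost bound must hold with probability $1-\delta$, the customary form of guarantee for elimination algorithms [5, 14]. In both cases the learner has to pay for ruling out fidelities that it does not need.

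**Contributions and organization of the paper.** Section 2 fixes the notation. Section 3.1 treats the conjecture. Let $C^{\rm fid}$ be the complexity of identifying the optimal fidelities of two arms.

- If some optimal fidelity is below $M$, then $C^{\rm fid}\ge C^*$. Moreover $C^{\rm fid}\ge4C^*$, unless the other means already rule out the top fidelity.
- If the optimal fidelities win by a relative margin $\rho$, then $C^{\rm fid}\le(1+\sqrt{2M-2})^2\rho^{-2}C^*$.
- Neither $4$ nor $(1+\sqrt{2M-2})^2$ can be improved.

Section 3.2 considers algorithms whose cost is at most $\beta C^*(\mu)\log(1/\delta)$ with probability $1-\delta$. We prove that $\beta\ge(1+\sqrt{2M-1})^2$ is necessary in the worst case, and that MF-GRAD has no finite $\beta$. Section 4 gives an algorithm that matches this bound exactly for two arms, and up to an additive $O(M^{2/3})$ for every $K$. All proofs are in the appendices.

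**Additional related works.** Recent multi-fidelity work has produced other sampling procedures [16] and extensions to game trees [3]. To our knowledge, neither of our questions has been answered. With one fidelity, Balagopalan et al. [1] obtain exponential tails for the stopping time, with complexities that match up to logarithmic factors. In regret minimization, optimality in expectation is known to conflict with light tails [6, 15]. Proposition 3.4 is in that spirit.

We borrow three ideas. Changing measure from one hard instance to several easier ones is standard for fixed-budget lower bounds [2, 4]. Storing samples, and accounting for them only after the allocation is chosen, is the device behind the delayed tracking of Komiyama, Tsuchiya and Honda [11]. Log-determinant criteria come from optimal design [10] and serve as exploration barriers in contextual bandits [7].

## 2 Background

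We use the model of [13] with unit-variance Gaussian rewards. There are $K\ge2$ arms and $M\ge2$ fidelities, with costs $0<\lambda_1<\dots<\lambda_M$ and bias bounds $\xi_1>\dots>\xi_M=0$. Pulling $(a,m)$ costs $\lambda_m$ and returns a sample of $\mathcal N(\mu_{a,m},1)$. The set of instances is
$$\mathcal M=\{\mu\in\mathbb R^{K\times M}:|\mu_{a,m}-\mu_{a,M}|\le\xi_m\text{ for all }a,m\}.$$
Its subset $\mathcal M^*$ consists of the instances with a unique best arm $\star=\arg\max_a\mu_{a,M}$.

An algorithm takes $\delta$ as input and may be randomized. It stops at a time $\tau$, having paid $c_\tau$, and outputs an answer. It is *$\delta$-correct* if, on every $\mu\in\mathcal M^*$, it stops with a wrong answer with probability at most $\delta$.

**Additional notation.** Write $L=\log(1/\delta)$ and $\sigma_m=\sqrt{2\lambda_m}$. For an entry $k=(a,m)$ we also write $\sigma_k=\sigma_m$. For a vector $c\ge0$ of costs, let
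$$\|x\|_c^2=\sum_k c_k\,x_k^2/\sigma_k^2 .$$
This is the Kullback–Leibler divergence accumulated by spending $c$ on two instances that differ by $x$. Fidelity $m$ places $\mu_{a,M}$ between $\ell_{a,m}=\mu_{a,m}-\xi_m$ and $u_{a,m}=\mu_{a,m}+\xi_m$.

With $\omega$ ranging over the simplex of cost proportions, the complexity of [13] is given by
$$C^*(\mu)^{-1}=\max_\omega\min_{a\ne\star}f_a(\omega,\mu),\qquad f_a(\omega,\mu)=\inf_{\theta\in\mathcal M:\ \theta_{a,M}\ge\theta_{\star,M}}\|\mu-\theta\|_\omega^2.\tag{1}$$
By [13, Theorems 3.1 and 4.1], every $\delta$-correct algorithm has $\liminf_{\delta\to0}\mathbb E_\mu[c_\tau]/L\ge C^*(\mu)$, and MF-GRAD attains this limit on $\mathcal M^*$. We call any algorithm that does so *asymptotically optimal*. By [13, Corollary C.2],
$$f_a(\omega,\mu)=\min_{\eta\in\mathbb R}\sum_m\frac{\omega_{\star,m}(\ell_{\star,m}-\eta)_+^2+\omega_{a,m}(\eta-u_{a,m})_+^2}{\sigma_m^2}.\tag{2}$$
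We write $I=C^*(\mu)^{-1/2}$.

With two arms, the optimality conditions of [13] have a closed form. When arm 1 is best, define
$$r_{p,q}(\mu)=\frac{\ell_{1,p}-u_{2,q}}{\sigma_p+\sigma_q}.$$
When arm 2 is best, the numerator is $\ell_{2,q}-u_{1,p}$.

**Lemma 2.1.** *Let $K=2$ and $\mu\in\mathcal M^*$. Among allocations supported on $(1,p)$ and $(2,q)$, the best value in (1) is $(r_{p,q})_+^2$. Moreover $I=\max_{p,q}r_{p,q}$.*

We call a maximizer $(p,q)$ an *optimal pair*. When it is unique, its entries are the optimal fidelities of [13], and its *margin* is
$$\rho=1-\max_{(p',q')\ne(p,q)}(r_{p',q'})_+/I\ \in(0,1].$$

## 3 On the cost of ruling out better fidelities

### 3.1 Identifying the optimal fidelities

Let $K=2$ and ask the algorithm to output an optimal pair. For a pair $P$, let $\mathrm{Alt}(P)$ be the set of instances in $\mathcal M^*$ on which $P$ is not optimal. If $\mu$ has the unique optimal pair $P$, define
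$$C^{\rm fid}(\mu)^{-1}=\max_\omega\inf_{\theta\in\mathrm{Alt}(P)}\|\mu-\theta\|_\omega^2 .$$
Standard arguments show that this is the complexity of the task.

**Proposition 3.1.** *On every $\mu\in\mathcal M^*$ with a unique optimal pair, every $\delta$-correct algorithm for this task has $\liminf\mathbb E_\mu[c_\tau]/L\ge C^{\rm fid}(\mu)$. For each $\varepsilon>0$, some $\delta$-correct algorithm has $\limsup\mathbb E_\mu[c_\tau]/L\le(1+\varepsilon)C^{\rm fid}(\mu)$ on all these instances.*

The conjecture of [13] therefore asks how $C^{\rm fid}$ compares with $C^*$.

**Theorem 3.2.** *Let $K=2$, and let $\mu\in\mathcal M^*$ have a unique optimal pair $(p,q)$, with margin $\rho$.*

1. *If $(p,q)\ne(M,M)$, then $C^{\rm fid}(\mu)\ge C^*(\mu)$.*
2. *Suppose that some arm has its optimal fidelity below $M$, and that changing only its top-fidelity mean, within $\mathcal M$, can make $(p,q)$ non-optimal. Then $C^{\rm fid}(\mu)\ge4\,C^*(\mu)$.*
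3. *In all cases, $C^{\rm fid}(\mu)\le(1+\sqrt{2M-2})^2\rho^{-2}\,C^*(\mu)$.*
4. *For every $M$ and $\xi$, the constants in 2 and 3 are the best possible over costs and instances. For 3, this holds with $\rho$ tending to any prescribed value in $(0,1)$.*
5. *For every $\lambda$ and $\xi$, the ratio $C^{\rm fid}/C^*$ can be arbitrarily small when $(p,q)=(M,M)$.*

Near ties between fidelities are an obvious source of hardness. Parts 2 and 4 show that hardness persists without them. Even at margin $1/2$, the optimal fidelities can cost more than $8M$ times as much to identify as the best arm.

### 3.2 Lower bound on the high-probability cost

We return to best-arm identification with $K$ arms. Call a $\delta$-correct algorithm *$\beta$-reliable* if, for each $\mu\in\mathcal M^*$ and all $\delta$ below some $\delta_0(\mu)$,
$$\mathbb P_\mu\big(c_\tau>\beta\,C^*(\mu)L\big)\le\delta .$$
Let $\beta^*(K,\lambda,\xi)$ be the infimum of the $\beta$ for which such an algorithm exists.

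When a reliable algorithm has spent $c$, it has established with risk $\delta$ that $C^*(\mu)\ge c/(\beta L)$. It must therefore have checked that no fidelity would have finished much sooner.

**Theorem 3.3.** *Let $K\ge2$, $\varepsilon>0$ and $4M\lambda_1\le\lambda_M$. Let $H$ be the set of fidelities $m\ge2$ such that $\lambda_1\le\varepsilon^2\lambda_m$ and either $m=M$ or $4M\lambda_m\le\lambda_M$. Then, for every $\xi$,*
$$\beta^*(K,\lambda,\xi)\ge\Big(1+\frac{\sqrt{2|H|+1}}{1+\varepsilon}\Big)^2 .$$

For $\lambda_m=\Lambda^m$, take $\varepsilon=\Lambda^{-1/2}$. As $\Lambda\to\infty$, the bound tends to $(1+\sqrt{2M-1})^2$. Doubling costs already give almost as much. For $\lambda_m=2^m$ and $\varepsilon=1/M$, all but $O(\log M)$ fidelities lie in $H$, and the bound is $(1+\sqrt{2M-1})^2-O(\log M)$.

Asymptotically optimal algorithms are not reliable with any constant, whatever the costs.

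**Proposition 3.4.** *Let $K=2$, and let $\mu\in\mathcal M^*$ have best arm 1 and $\ell_{1,1}=u_{2,1}$. Every asymptotically optimal algorithm satisfies $\mathbb P_\mu(c_\tau>xL)=\delta^{o(1)}$ for every fixed $x>0$.*

One such instance is $\mu_1=(0.65,0.6)$, $\mu_2=(0.45,0.5)$ with $\xi_1=0.1$. It appears in [13, Appendix B.5], where it refutes an earlier notion of optimal fidelity.

**Comparison to previous work.** The lower bounds of [13, 14, 17] concern the expected cost and use alternatives with a different best arm. The instances that produce the factor $M$ in Theorem 3.3 all have the same best arm. They differ in which fidelity proves it fastest. Unlike the moderate-confidence effect discussed in [13], this factor does not vanish as $\delta\to0$.

## 4 The block allocation algorithm

The algorithm samples each entry $k=(a,m)$ in blocks. Its $j$-th block consists of $j$ fresh samples and carries a *credit* equal to their cost $j\lambda_m$. An internal clock $t$ counts the credit used so far.

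> **Algorithm 1.** Draw the first block of every entry and set $t=0$. Repeat:
>
> 1. Let $\nu$ be the table of empirical means of the current blocks, and $c$ the total cost paid. Choose $\omega$ by Rule A or Rule B. If $c>L^2$, use uniform weights instead.
> 2. Run the clock, decreasing the credit of each entry $k$ at rate $\omega_k$, until some credit reaches zero.
> 3. Apply the stopping test.
> 4. Draw the next block of every entry whose credit is zero.

**Stopping and decision rule.** Let $n$ be the largest block index drawn so far, and set
$$E_t(\theta)=\int_0^t\|\nu(t')-\theta\|^2_{\omega(t')}\,dt',\qquad b_n=\Big(\sqrt{\log\tfrac{n(n+1)}\delta}+\sqrt{\tfrac{KMn}2}\Big)^2 .$$
The confidence set is $\mathcal C_t=\{\theta\in\mathcal M:E_t(\theta)\le b_n\}$. The algorithm stops and returns $i$ if $i$ is the unique best arm of every element of $\mathcal C_t$.

**Sampling rule for two arms (Rule A).** Let $s=\sqrt{2M-1}$. Let $\mathcal T=\{\theta\in\mathcal M:\theta_{1,M}=\theta_{2,M}\}$ be the set of ties, and $G(\omega,\nu)=\min_{\theta\in\mathcal T}\|\nu-\theta\|_\omega^2$. Rule A takes a maximizer over the simplex of
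$$\log G(\omega,\nu)+\frac1s\Big(\sum_k\log\omega_k-\log\sum_k\frac{\omega_k}{\sigma_k^2}\Big),\tag{3}$$
omitting the first term if $\nu\in\mathcal T$. The first term alone would give the oracle weights. The second is the D-optimality criterion for estimating the $2M$ means up to a common shift, a problem of dimension $2M-1$.

**Sampling rule for any number of arms (Rule B).** This rule has parameters $\kappa>2$ and $\gamma\in(0,1/2]$. Let $J=\sqrt{\kappa L/c}$ and
$$h_a^+(\eta)=\max_m\frac{(\eta-\nu_{a,m}-\xi_m)_+}{\sigma_m},\qquad h_a^-(\eta)=\max_m\frac{(\nu_{a,m}-\xi_m-\eta)_+}{\sigma_m}.$$
The function $\eta\mapsto\min_i\sum_{a\ne i}h_a^+(\eta)^{-2}$ decreases continuously from $\infty$ to $0$. Choose $\eta$ where it equals $J^{-2}$, and let the *leader* $i$ be an arm with the smallest $h_i^+(\eta)$.

Put $\pi_a=J^2/h_a^+(\eta)^2$ for $a\ne i$, so that $\sum_{a\ne i}\pi_a=1$, and put $\pi_i=1$. Let $\omega^{\rm c}$ be the allocation that gives each $a\ne i$ the mass $\pi_a$, at a fidelity attaining $h_a^+(\eta)$. Let $\omega^{\rm e}_{a,m}=\pi_a/(2M)$ for all $a,m$.

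- If $h_i^-(\eta)\ge J$, the rule *confirms* $i$. It plays $\omega^{\rm c}/2$ and puts the other half on arm $i$, at a fidelity attaining $h_i^-(\eta)$.
- Otherwise it *explores*, with $\omega=\gamma\omega^{\rm c}+(1-\gamma)\omega^{\rm e}$.

### 4.1 Theoretical guarantees

**Theorem 4.1.** *For all $\lambda$ and $\xi$, Algorithm 1 is $\delta$-correct and stops almost surely on $\mathcal M^*$. It is $\beta$-reliable in each of the following cases.*

1. *$K=2$, Rule A, and $\beta>(1+\sqrt{2M-1})^2$.*
2. *Any $K$, Rule B with $\kappa=5$ and $\gamma=1/2$, and $\beta>(5+\sqrt{10M})^2$.*
3. *Any $K$, Rule B with $\kappa=(2M)^{1/3}\ge14$ and $\gamma=2/\kappa$, and $\beta=2M/(1-8/\kappa)$.*

Together with Theorem 3.3, this gives the price of a high-probability guarantee.

**Corollary 4.2.** *For every $M\ge2$ and every $\xi$,*
$$\sup_\lambda\beta^*(2,\lambda,\xi)=\big(1+\sqrt{2M-1}\big)^2 .$$
*For every $K\ge2$, with a universal implied constant,*
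$$2M+2\sqrt{2M-1}\le\sup_\lambda\beta^*(K,\lambda,\xi)\le2M+O(M^{2/3}).$$

**Comparison with existing algorithms.** The guarantees of [14] and [17] require extra assumptions, and can be arbitrarily suboptimal without them [13]. MF-GRAD needs no such assumption, but it is not reliable. Theorem 4.1 needs none either, and its constants do not depend on $K$, $\lambda$ or $\xi$.

### 4.2 Why the allocations work

Both rules satisfy an inequality for every table $\nu$, however misleading. Each unit of credit either gathers evidence against the wrong answers or increases $E_t(\mu)$ for the true $\mu$. With probability $1-\delta$, the second quantity never exceeds the threshold $b_n$.

**Lemma 4.3.** *Let $K=2$ and $\nu\in\mathbb R^{2\times M}$. Rule A is well defined, and for every $\mu\in\mathcal M^*$ its allocation satisfies*
$$C^*(\mu)^{-1}\le(1+s)\big(G(\omega,\nu)+s\|\nu-\mu\|_\omega^2\big).$$

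**Lemma 4.4.** *Let $\nu\in\mathbb R^{K\times M}$ and $J>0$. If Rule B confirms $i$, then $\|\nu-\theta\|_\omega^2\ge J^2/2$ for every $\theta\in\mathcal M$ in which $i$ is not the unique best arm. If it explores, then for every $\mu\in\mathcal M^*$,*
$$\|\nu-\mu\|_\omega^2\ge\min\Big\{\gamma J^2,\ \frac{1-\gamma}{2M}(I-J)_+^2\Big\}.\tag{4}$$

## 5 Conclusions

The cost $C^*(\mu)\log(1/\delta)$ pays for certifying the best arm, but not for certifying the fidelities used to find it. Reporting those fidelities, or bounding the cost with probability $1-\delta$, can multiply it by a factor linear in $M$. We found the exact worst-case factors for two arms, and the leading term of the second factor for every $K$.

Our results are asymptotic in $\delta$ and assume Gaussian rewards. The exact value of $\sup_\lambda\beta^*(K,\lambda,\xi)$ for $K\ge3$ remains open.

## A Preliminaries

### A.1 Two standard inequalities

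Let $C(\tau')$ be the vector of costs paid up to a bounded stopping time $\tau'$, and let $A$ be an event determined by that time. By [9, Lemma 1],
$$\|\nu-\mu\|^2_{\mathbb E_\nu C(\tau')}\ \ge\ \mathrm{kl}\big(\mathbb P_\nu(A),\mathbb P_\mu(A)\big)\ \ge\ \mathbb P_\nu(A)\log\frac1{\mathbb P_\mu(A)}-\log2.\tag{5}$$
Suppose that a $\delta$-correct algorithm has finite expected cost on $\nu$, and that the unique correct answer for $\nu$ is wrong for $\theta\in\mathcal M^*$. Applying (5) to $\tau\wedge N$ and letting $N\to\infty$ gives
$$\|\nu-\theta\|^2_{\mathbb E_\nu C(\tau)}\ge(1-\delta)L-\log2.\tag{6}$$

Gaussian concentration of the Euclidean norm gives
$$\mathbb P\Big(\tfrac12\chi_d^2>\big(\sqrt x+\sqrt{d/2}\big)^2\Big)\le e^{-x}.\tag{7}$$

### A.2 Proof of Lemma 2.1

Assume that arm 1 is best. With weights $w$ and $1-w$ on $(1,p)$ and $(2,q)$, formula (2) equals
$$\frac{(\ell_{1,p}-u_{2,q})_+^2}{\sigma_p^2/w+\sigma_q^2/(1-w)}.$$
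Its maximum is $(r_{p,q})_+^2$, attained at $w=\sigma_p/(\sigma_p+\sigma_q)$.

Let $(p,q)$ maximize $r_{p,q}$, with value $r\ge r_{M,M}>0$. Put $\eta=\ell_{1,p}-r\sigma_p=u_{2,q}+r\sigma_q$. Since $r_{m,q}\le r$ and $r_{p,m}\le r$,
$$\ell_{1,m}-\eta\le r\sigma_m\quad\text{and}\quad\eta-u_{2,m}\le r\sigma_m\qquad\text{for all }m.\tag{8}$$
Using this $\eta$ in (2) gives $f_2(\omega,\mu)\le r^2$ for every $\omega$. Hence $I=r$. ∎

### A.3 A family of instances

For $g>0$ and $x\in(0,\infty)^{2\times M}$, define
$$\mu^x_{1,m}=\xi_m+g\sigma_mx_{1,m},\qquad\mu^x_{2,m}=-\xi_m-g\sigma_mx_{2,m},\qquad\mu^x_{a,m}=-1\quad(a\ge3).$$
Call $x$ *admissible* if $\sigma_mx_{a,m}\le\sigma_Mx_{a,M}$ for $a\in\{1,2\}$ and all $m$. If $x$ is admissible and $g\sigma_M\max_kx_k\le2\xi_{M-1}$, then $\mu^x\in\mathcal M^*$, with best arm 1. We have
$$r_{p,q}(\mu^x)=g\,\frac{\sigma_px_{1,p}+\sigma_qx_{2,q}}{\sigma_p+\sigma_q},\qquad\|\mu^x-\mu^y\|_c^2=g^2\sum_kc_k(x_k-y_k)^2.$$
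For every pair $(p,q)$,
$$C^*(\mu^x)\le r_{p,q}(\mu^x)^{-2}+2K\sigma_M^2.\tag{9}$$
To see this, spend $r_{p,q}^{-2}$ on $(1,p)$ and $(2,q)$ as in Lemma 2.1, which makes $f_2\ge1$. Then spend $2\sigma_M^2$ on the top fidelity of each arm. This makes $f_a\ge1$ for $a\ge3$, since these arms have gap at least 1.

## B Lower bounds: proofs and derivations

### B.1 Proof of Theorem 3.2

Assume that arm 1 is best. By homogeneity, $C^{\rm fid}(\mu)$ is the least total of a cost vector $c$ such that $\|\mu-\theta\|_c\ge1$ for all $\theta\in\mathrm{Alt}(p,q)$.

**Part 1.** Negating the means and exchanging the arms if necessary, assume $p<M$. Take $\eta$ as in (8), and define
$$\mu^0_{1,m}=\min\{\mu_{1,m},\eta+\xi_m\},\qquad\mu^0_{2,m}=\max\{\mu_{2,m},\eta-\xi_m\}.$$
Since $\mu_{2,M}<\eta<\mu_{1,M}$, this is an element of $\mathcal M$ whose two top means equal $\eta$. It satisfies $\mu^0_{1,m}>\eta-\xi_m$ for $m<M$. The affine functions $r_{p,q}$ and $r_{M,q}$, oriented with arm 1 best, vanish at $\mu^0$. By (8), $|\mu_k-\mu^0_k|\le I\sigma_k$ for all $k$.

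Raise $\mu^0_{1,M}$ by a small $\varepsilon>0$. The result lies in $\mathcal M^*$ and has $r_{p,q}=0<r_{M,q}$, so it belongs to $\mathrm{Alt}(p,q)$. Letting $\varepsilon\to0$ gives $C^{\rm fid}(\mu)^{-1}\le I^2$.

**Part 2.** By the same symmetry, the arm in the hypothesis is arm 1. Changing $\mu_{1,M}$ within $\mathcal M$ keeps arm 1 best and keeps $r_{p,q}=I$. By (8), it makes $(p,q)$ non-optimal exactly when the new value exceeds $\eta+I\sigma_M$. The hypothesis and the convexity of $\mathcal M$ therefore give, for all small $\varepsilon>0$, an instance $\mu^1\in\mathcal M$ equal to $\mu$ except that $\mu^1_{1,M}=\eta+I\sigma_M+\varepsilon$.

Let $\theta=(\mu^0+\mu^1)/2\in\mathcal M$. Since the rates are affine,
$$r_{M,q}(\theta)>r_{p,q}(\theta)=I/2>0.$$
Thus arm 1 is best in $\theta$, and $\theta\in\mathrm{Alt}(p,q)$.

For $k\ne(1,M)$ we have $|\theta_k-\mu_k|\le I\sigma_k/2$. For the remaining entry, $\theta_{1,M}=\eta+(I\sigma_M+\varepsilon)/2$ and $\mu_{1,M}\in[\eta,\eta+I\sigma_M]$. Hence $|\theta_{1,M}-\mu_{1,M}|\le(I\sigma_M+\varepsilon)/2$. Letting $\varepsilon\to0$ gives $C^{\rm fid}(\mu)^{-1}\le I^2/4$.

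**Part 3.** For an affine function $\varphi$ with coefficients $\varphi_k$, put $V_c(\varphi)=\sum_k\varphi_k^2\sigma_k^2/c_k$. This is the least constant such that $|\varphi(\theta)-\varphi(\mu)|^2\le V_c(\varphi)\|\theta-\mu\|_c^2$ for all $\theta\in\mathbb R^{2\times M}$. Suppose that
$$V_c(r_{p,q})\le I^2,\qquad V_c(r_{p,q}-r_{p',q'})\le\big(I-r_{p',q'}(\mu)\big)^2\quad\text{for all }(p',q')\ne(p,q).\tag{10}$$
Then any $\theta\in\mathcal M$ with $\|\theta-\mu\|_c<1$ has $r_{p,q}(\theta)>0$, so its best arm is 1, and $(p,q)$ is its optimal pair. Hence (10) implies $C^{\rm fid}(\mu)\le\sum_kc_k$.

Let $e$ equal $1/2$ on the two entries of fidelity 1, and $1$ elsewhere. Its total is $2M-1$. For any pair, with $w=\sigma_{p'}/(\sigma_{p'}+\sigma_{q'})$,
$$V_e(r_{p',q'})=\frac{w^2}{e_{1,p'}}+\frac{(1-w)^2}{e_{2,q'}}\le1.$$
This is clear if $p',q'\ge2$, and it is an equality if $p'=q'=1$. If $p'=1<q'$, then $w\le1/2$ and $2w^2+(1-w)^2\le1$. The last case is symmetric.

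Let $\omega^*$ be the optimal allocation of Lemma 2.1, for which $V_{\omega^*}(r_{p,q})=1$. Set
$$h=\sqrt{2M-2},\qquad A=\frac{1+h}{(\rho I)^2},\qquad B=\frac Ah,\qquad c=Be+(A-B)\omega^*.$$
Since $c\ge Be$, every pair has $V_c(r_{p',q'})\le1/B$. Since $\|\cdot\|_c^2=B\|\cdot\|_e^2+(A-B)\|\cdot\|_{\omega^*}^2$, we also have $V_c(r_{p,q})\le1/A$. Two rates have coefficients of the same sign on any entry they share. Therefore
$$V_c(r_{p,q}-r_{p',q'})\le\frac1A+\frac1B=(\rho I)^2.$$
So (10) holds. The total of $c$ is $A+h^2B=(1+h)^2/(\rho I)^2$.

**Part 4, sharpness of 2.** Take $\mu_{1,1}=\xi_1+g\sigma_1$, $\mu_{1,m}=g\sigma_1$ for $m\ge2$, and $\mu_{2,m}=-g\sigma_M$ for all $m$. Then
$$r_{1,M}=g,\qquad r_{M,M}=g\,\frac{\sigma_1+\sigma_M}{2\sigma_M}<g.$$
For small $g$, all other rates are at most $-\xi_{M-1}/(4\sigma_M)$. The optimal pair is $(1,M)$, with $\eta=0$. The hypothesis of part 2 holds because $u_{1,m}>g\sigma_M$ for all $m<M$.

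Fix $\varepsilon>0$. Spend $(2+\varepsilon)/g^2$ on each top-fidelity entry and $\varepsilon/g^2$ on each other entry. As $\sigma_1/\sigma_M\to0$,
$$\frac{V_c(r_{1,M})}{g^2}\to\frac1{2+\varepsilon},\qquad\frac{V_c(r_{1,M}-r_{M,M})}{g^2}\to\frac1{4+2\varepsilon},\qquad\frac{(r_{1,M}-r_{M,M})^2}{g^2}\to\frac14.$$
These ratios do not depend on $g$, so the two corresponding conditions in (10) hold once $\sigma_1/\sigma_M$ is small. The other conditions then hold for small $g$, because their left sides are $O(g^2)$. Hence $C^{\rm fid}\le(4+2M\varepsilon)C^*$.

**Part 4, sharpness of 3.** Fix $\rho_0\in(0,1)$ and let $\lambda_m=\Lambda^m$. For large $\Lambda$, every $x$ with entries in $[1-\rho_0,2]$ is admissible. Take $g$ small and $\mu=\mu^x$, where $x$ equals $1$ at fidelity 1 and $1-\rho_0$ elsewhere. The optimal pair is $(1,1)$, with $C^*=g^{-2}$. The margin is $\rho=\rho_0\sigma_2/(\sigma_1+\sigma_2)$, which tends to $\rho_0$ as $\Lambda\to\infty$.

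Let $c$ keep every alternative at distance at least 1. Let $c_0$ be its total on fidelity 1, and let $k$ be the entry with the smallest $c_k$ among the other $2M-2$. For $v\in[1-\rho_0,1]$, set $x$ to $v$ at fidelity 1 and to slightly more than $v$ at $k$. Then $(1,1)$ is no longer optimal, so
$$g^2\big(c_0(1-v)^2+c_k(v-1+\rho_0)^2\big)\ge1.$$
Minimizing over $v$ gives $1/c_0+1/c_k\le(g\rho_0)^2$. By the Cauchy–Schwarz inequality, the total of $c$ is at least
$$c_0+(2M-2)c_k\ge\frac{(1+\sqrt{2M-2})^2}{(g\rho_0)^2}.$$

**Part 5.** Let $\mu_{1,m}=-\mu_{2,m}=\Delta/2$ for all $m$, with $0<\Delta\le\xi_{M-1}/2$. If all entries of $\theta\in\mathcal M^*$ are smaller than $\xi_{M-1}/2$ in absolute value, then every pair other than $(M,M)$ has a negative rate. So every alternative differs from $\mu$ by at least $\xi_{M-1}/4$ in some entry. Uniform weights give $C^{\rm fid}\le64M\lambda_M/\xi_{M-1}^2$. On the other hand, $C^*=8\lambda_M/\Delta^2$ is unbounded as $\Delta\to0$. ∎

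### B.2 Proof of Proposition 3.1

The lower bound follows by applying (6) to all alternatives.

For the upper bound, write $G_P(c,\nu)=\inf_{\theta\in\mathrm{Alt}(P)}\|\nu-\theta\|_c^2$. Its square root is 1-Lipschitz in $\nu$ for $\|\cdot\|_c$. Run independent stages $j=1,2,\dots$, with thresholds $d_j=(\sqrt{L+j}+\sqrt M)^2$.

1. Pull each entry $\lceil\sqrt L\rceil$ times, obtaining means $\nu$. Choose $(P,\omega)$ maximizing $G_P(\omega,\nu)$, with value $\hat G$.
2. Spend $\min\{(1+\varepsilon/2)d_j/\hat G,\ d_j^2\}$ on fresh samples in proportions $\omega$. Round each sample count up to a positive integer. Let $c$ be the resulting cost vector and $\nu'$ the fresh means.
3. Return $P$ if $G_P(c,\nu')>d_j$.

Given the pilot, $\|\nu'-\mu\|_c^2$ has the law of $\frac12\chi^2_{2M}$. A wrong answer requires it to exceed $d_j$. By (7), the error probability is at most $\sum_j\delta e^{-j}\le\delta$.

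Let $\mu$ have a unique optimal pair. Then $C^{\rm fid}(\mu)$ is finite by Theorem 3.2, and $G_{P'}(\omega,\mu)=0$ for every other pair $P'$. The pilot lies in any fixed neighbourhood of $\mu$ except with probability $e^{-\Omega(\sqrt L)}$. For a small enough neighbourhood, the Lipschitz property gives
$$\frac{1+\varepsilon/2}{\hat G}\le(1+\varepsilon)C^{\rm fid}(\mu),\qquad G_P(\omega,\mu)\ge\frac{\hat G}{1+\varepsilon/4}.$$
On this event, for small $\delta$, $G_P(c,\mu)/d_j$ is at least a constant larger than 1. So each stage fails to stop with probability $o(1)$, uniformly in $j$. The expected cost of stage $j$ is at most
$$(1+\varepsilon)C^{\rm fid}(\mu)\,d_j+O(\sqrt L)+e^{-\Omega(\sqrt L)}d_j^2.$$
Weighting by the probability of reaching each stage and summing proves the claim. ∎

### B.3 Proof of Theorem 3.3

For $x>0$, let $\tau_x$ be the minimum of $\tau$ and the first time the cost exceeds $xL$. It is bounded, it determines the event $\{c_\tau>xL\}$, and the cost paid by then is at most $xL+\lambda_M$. We first record a strong converse, by the method of [12].

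**Lemma B.1.** *Let $\nu,\theta\in\mathcal M^*$ have different best arms, and let $x\max_k(\nu_k-\theta_k)^2/\sigma_k^2<1$. Then every $\delta$-correct algorithm has $\mathbb P_\nu(c_\tau>xL)\to1$.*

*Proof.* Under $\nu$, the log-likelihood ratio of $\nu$ against $\theta$ at $\tau_x$ equals $\|\nu-\theta\|^2_{C(\tau_x)}$ plus a centred martingale term of variance $O(L)$. By Chebyshev's inequality, there is $x'<1$ such that the ratio is at most $x'L$ with probability tending to one.

Let $A$ be the event that the algorithm stops at cost at most $xL$ and returns the best arm of $\nu$. Then $\mathbb P_\theta(A)\le\delta$, so $\mathbb P_\nu(A)\le\delta e^{x'L}+o(1)\to0$. Stopping with another answer has probability at most $\delta$. ∎

Suppose that a $\beta$-reliable algorithm exists with $\sqrt\beta<z_0:=1+\sqrt{2|H|+1}/(1+\varepsilon)$. Choose
$$z\in\big(\max\{1,\sqrt\beta\},z_0\big),\qquad T\in(\beta/z^2,1),\qquad y=1+(1+\varepsilon)(z-1).$$
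Then $(y-1)^2<2|H|+1$, and so $y<1+\sqrt{2M-1}\le2\sqrt M$.

Let $\nu=\mu^x$ with $x\equiv1$. Consider $2|H|+1$ disjoint groups of entries. One group consists of $(1,1)$ and $(2,1)$. The others are the singletons $(a,m)$ with $a\in\{1,2\}$ and $m\in H$. For a group $S$, let $\mu^S$ be the instance with $x=y$ on $S$ and $x=1$ elsewhere. The conditions involving $4M$ make each such $x$ admissible.

Each $\mu^S$ has a pair of rate at least $gz$. For the first group, $r_{1,1}=gy$. For a singleton $(a,m)$, pair it with fidelity 1 of the other arm. The rate is
$$g\Big(1+\frac{y-1}{1+\sigma_1/\sigma_m}\Big)\ge gz.$$
By (9), we can fix $g$ so small that all these instances lie in $\mathcal M^*$ and $\beta C^*(\mu^S)<T/g^2$.

Let $A=\{c_\tau>TL/g^2\}$. Reliability gives $\mathbb P_{\mu^S}(A)\le\delta$ for every $S$ and all small $\delta$. On the other hand, $\mathbb P_\nu(A)\to1$. This follows from Lemma B.1 and $T<1$, using the alternative $\theta_{1,m}=-\theta_{2,m}=\xi_m-\varepsilon'$ with a small $\varepsilon'>0$ and the other arms unchanged.

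Apply (5) at $\tau'=\tau_{T/g^2}$. For every group $S$,
$$g^2(y-1)^2\sum_{k\in S}\mathbb E_\nu C_k(\tau')\ge(1-o(1))L.$$
The total cost at $\tau'$ is at most $TL/g^2+\lambda_M$. Summing over the groups and letting $\delta\to0$ gives $T(y-1)^2\ge2|H|+1$, a contradiction. ∎

### B.4 Proof of Proposition 3.4

Let $\eta=\ell_{1,1}=u_{2,1}$. Fix $g>0$ with $g^2x<1$, and set
$$\nu_{1,m}=\eta+\xi_m+g\sigma_1,\qquad\nu_{2,m}=\eta-\xi_m-g\sigma_1.$$
Then $C^*(\nu)=g^{-2}$. Let $\theta$ be defined in the same way with $-\varepsilon$ in place of $g\sigma_1$, so that arm 2 is best. Applying (6) and letting $\varepsilon\to0$ gives
$$g^2\sum_{a,m}\frac{\lambda_1}{\lambda_m}\mathbb E_\nu C_{a,m}(\tau)\ge(1-o(1))L.$$
Asymptotic optimality gives $g^2\sum_{a,m}\mathbb E_\nu C_{a,m}(\tau)\le(1+o(1))L$. Subtracting, the expected cost paid at fidelities $m\ge2$ is $o(L)$.

At fidelity 1, the entries of $\nu$ and $\mu$ differ by $g\sigma_1$. Hence
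$$\|\nu-\mu\|^2_{\mathbb E_\nu C(\tau_x)}\le g^2xL+o(L).$$
Lemma B.1 gives $\mathbb P_\nu(c_\tau>xL)\to1$. By (5), $\mathbb P_\mu(c_\tau>xL)\ge\delta^{g^2x+o(1)}$. Since $g$ can be arbitrarily small, the claim follows. ∎

## C Algorithm analysis

### C.1 Proof of Lemma 4.3

Write $W=\sum_k\omega_k/\sigma_k^2$. On the simplex, $W$ is bounded away from zero and $G$ is bounded above. So (3) tends to $-\infty$ at the boundary and has an interior maximizer $\omega$.

The set $\mathcal T$ is closed and convex. For positive weights, the minimizer $\hat\theta$ defining $G$ is therefore unique. By Danskin's theorem, $G$ is differentiable in $\omega$, with partial derivatives $G_k=(\nu_k-\hat\theta_k)^2/\sigma_k^2$. Put
$$z_k=\frac1{\omega_k}-\frac1{\sigma_k^2W}\ge0,\qquad\text{so that}\qquad\sum_k\omega_kz_k=2M-1=s^2.$$

Suppose first that $\nu\notin\mathcal T$, so that $G>0$. Stationarity says that $G_k/G+z_k/s$ does not depend on $k$. Averaging with weights $\omega_k$ identifies its value:
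$$G_k/G+z_k/s=1+s\qquad\text{for all }k.\tag{11}$$

Let $x=\mu-\nu$, $E=\|x\|_\omega^2$ and $w_k=\omega_k/\sigma_k^2$. Let $\bar x=\sum_kw_kx_k/W$. By the Cauchy–Schwarz inequality,
$$(x_k-\bar x)^2\le E\sum_j\frac{(\mathbf 1\{j=k\}-w_j/W)^2}{w_j}=E\Big(\frac1{w_k}-\frac1W\Big)=\sigma_k^2z_kE.$$
Adding $\bar x$ to every entry of $\hat\theta$ gives another tie, and every tie is feasible in (1). Hence
$$C^*(\mu)^{-1}\le\max_k\frac{(\mu_k-\hat\theta_k-\bar x)^2}{\sigma_k^2}\le\max_k\big(\sqrt{G_k}+\sqrt{z_kE}\big)^2.\tag{12}$$
By the Cauchy–Schwarz inequality and (11),
$$\big(\sqrt{G_k}+\sqrt{z_kE}\big)^2\le\Big(\frac{G_k}G+\frac{z_k}s\Big)(G+sE)=(1+s)(G+sE).$$

If $\nu\in\mathcal T$, then $G_k=0$ and stationarity gives $z_k=s^2$ for all $k$. In this case (12) gives $C^*(\mu)^{-1}\le s^2E$, which is stronger than the claim. ∎

### C.2 Proof of Lemma 4.4

Let $\theta\in\mathcal M$ have $\theta_{a,M}\ge\eta$ for some $a\ne i$. At a fidelity $m$ attaining $h_a^+(\eta)$,
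$$\theta_{a,m}-\nu_{a,m}\ge\eta-\xi_m-\nu_{a,m}=\sigma_mh_a^+(\eta).$$
Therefore
$$\|\nu-\theta\|^2_{\omega^{\rm c}}\ge\pi_ah_a^+(\eta)^2=J^2.\tag{13}$$

**Confirming.** Suppose that $i$ is not the unique best arm of $\theta$. If $\theta_{i,M}>\eta$, then (13) applies. If $\theta_{i,M}\le\eta$, then $\nu_{i,m}-\theta_{i,m}\ge\sigma_mJ$ at a fidelity attaining $h_i^-(\eta)$. In both cases $\|\nu-\theta\|_\omega^2\ge J^2/2$.

**Exploring.** If $\star\ne i$ and $\mu_{\star,M}\ge\eta$, then (13) gives $\|\nu-\mu\|_\omega^2\ge\gamma J^2$.

In the other cases, let $R=\sqrt{2M}\,\|\nu-\mu\|_{\omega^{\rm e}}$. It suffices to show $I\le J+R$. By the definition of $\omega^{\rm e}$,
$$\sqrt{\pi_a}\,|\nu_{a,m}-\mu_{a,m}|/\sigma_m\le R\qquad\text{for all }a,m.$$
With $\ell$ and $u$ computed from $\mu$, it follows that
$$\pi_a(\eta-u_{a,m})_+^2/\sigma_m^2\le(J+R)^2\qquad\text{for all }a\ne i\text{ and all }m.\tag{14}$$
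Let $\omega^*$ be optimal for $\mu$. For each $a\ne\star$, the sum in (2), evaluated at $\omega^*$ and at the level $\eta$, is at least $I^2$. We average these inequalities over $a$.

*Case $\star=i$.* Use the weights $\pi_a$. For $a\ne i$, the coefficient of $\omega^*_{a,m}$ is bounded by (14). The coefficient of $\omega^*_{i,m}$ is $(\ell_{i,m}-\eta)_+^2/\sigma_m^2$. It is also at most $(J+R)^2$, since $h_i^-(\eta)<J$ and $\pi_i=1$. As $\omega^*$ sums to one, $I^2\le(J+R)^2$.

*Case $\star\ne i$ and $\mu_{\star,M}<\eta$.* The terms of arm $\star$ vanish, because $\ell_{\star,m}\le\mu_{\star,M}<\eta$. Use the weight $\pi_a$ for $a\notin\{i,\star\}$ and the weight $\pi_\star$ for $a=i$. These weights sum to one. The coefficients for $a\notin\{i,\star\}$ are bounded by (14). For arm $i$, the choice of the leader gives
$$\sqrt{\pi_\star}\,h_i^+(\eta)\le\sqrt{\pi_\star}\,h_\star^+(\eta)=J.$$
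Since $\pi_\star\le\pi_i$, we get $\pi_\star(\eta-u_{i,m})_+^2/\sigma_m^2\le(J+R)^2$. Again $I^2\le(J+R)^2$. ∎

### C.3 Proof of Theorem 4.1

**Correctness.** Generate all blocks in advance, and let $\bar X_{k,j}$ be the mean of block $j$ of entry $k$. The variable
$$S_n=\frac12\sum_k\sum_{j\le n}j(\bar X_{k,j}-\mu_k)^2$$
has the law of $\frac12\chi^2_{KMn}$. By (7) and a union bound, the event $\mathcal G=\{S_n\le b_n\text{ for all }n\}$ has probability at least $1-\delta$.

Each block is used for at most its credit, so $E_t(\mu)\le S_n$. On $\mathcal G$ we therefore have $\mu\in\mathcal C_t$ at every test, and any answer returned is correct.

**Accounting.** If block $n$ of some entry has been drawn, its first $n-1$ blocks have been used up. Hence $\lambda_1n(n-1)/2\le t$. The cost paid is the clock plus the remaining credit. So
$$n\le1+\sqrt{2t/\lambda_1},\qquad t\le c\le t+KM\lambda_Mn.\tag{15}$$

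**Termination.** Each iteration uses up a block. On a run that never stops, $t\to\infty$ and the weights are eventually uniform. Every entry is then refreshed infinitely often, and $\nu(t)\to\mu$ almost surely. So $E_t(\theta)$ grows at least linearly, uniformly over the $\theta$ in which $\star$ is not the unique best arm. The threshold is $O(\sqrt t)$ by (15). Such runs therefore have probability zero.

**Reliability.** Fix $\mu\in\mathcal M^*$ and put $\bar T=\beta C^*(\mu)L$. For small $\delta$, $\bar T$ lies between the initial cost and $L^2$. We show that $c_\tau\le\bar T$ on $\mathcal G$.

Suppose not. Let $T$ be the clock at the last test before the cost exceeds $\bar T$, and let $b$ be the threshold at that test. By (15),
$$T=(1-o(1))\bar T,\qquad b=(1+o(1))L,$$
with error terms that are uniform over runs. The test failed. So $\mathcal C_T$ contains both $\mu$ and some $\theta$ in which $\star$ is not the unique best arm.

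*Rule A.* The set $\mathcal C_T$ is convex, so it contains a tie $\theta'$ on the segment from $\mu$ to $\theta$. Integrating Lemma 4.3 over $[0,T]$ gives
$$T/C^*(\mu)\le(1+s)\big(E_T(\theta')+sE_T(\mu)\big)\le(1+s)^2b.$$
If $\beta>(1+s)^2$, this is false for small $\delta$. Part 1 follows.

*Rule B.* Write $t=v\bar T$. Up to time $T$ we have $t\le c\le\bar T$, so
$$\frac{\kappa L}{\bar T}\le J^2\le\frac{\kappa L}{v\bar T},\qquad\text{while}\qquad I^2=\frac{\beta L}{\bar T}.$$
While the rule confirms $\star$, Lemma 4.4 shows that $E_t(\theta)$ grows at rate at least $\kappa L/(2\bar T)$. Since $E_T(\theta)\le b$, this accounts for at most $(2/\kappa+o(1))\bar T$ of the clock.

At all other times (4) holds. This includes the times when another arm is confirmed, because $J^2/2\ge\gamma J^2$. At these times $E_t(\mu)$ grows at rate at least $(L/\bar T)\psi(v)$, where
$$\psi(v)=\min\Big\{\gamma\kappa,\ \frac{1-\gamma}{2M}\big(\sqrt\beta-\sqrt{\kappa/v}\big)_+^2\Big\}.$$
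The function $\psi$ is bounded and nondecreasing. Hence
$$(1+o(1))L=b\ge E_T(\mu)\ge L\int_0^{1-2/\kappa}\psi(v)\,dv-o(L).$$
We reach a contradiction for small $\delta$ whenever the integral exceeds 1.

In part 2, $\psi(v)=5/2$ for all $v\ge v_0$, for some $v_0<1/5$. The integral is at least $\frac52(\frac35-v_0)>1$.

In part 3,
$$\frac{(1-\gamma)\beta}{2M}=\frac{\kappa-2}{\kappa-8}\le2=\gamma\kappa,$$
so the minimum defining $\psi$ is always its second term. We use $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$. We also use $\sqrt{\kappa\beta}\le\beta/\kappa$, which holds because $\beta\ge\kappa^3$. The integral is then at least
$$\frac{1-2/\kappa}{2M}\Big(\beta\big(1-\tfrac2\kappa\big)-4\sqrt{\kappa\beta}\Big)\ge\frac{(1-2/\kappa)(1-6/\kappa)}{1-8/\kappa}>1.$$

In all three cases, $\mathbb P_\mu(c_\tau>\bar T)\le\mathbb P_\mu(\mathcal G^c)\le\delta$ for all small $\delta$. ∎
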